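\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\poly}{\mathrm{poly}(m)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Level statistics of the entanglement spectrum of fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The von Neumann entropy $S$ and the entanglement capacity $C$ are the mean and the variance of the entanglement levels of a state. We ask how much of the fine structure of these levels they determine for a random pure fermionic Gaussian state of $m+n$ modes, as $m\to\infty$ with $m\le n$ and $n/m$ bounded. We prove that the unfolded level spacings of a single typical state, weighted by any fixed nonnegative power of the Schmidt coefficients, become independent and exponential. The mean spacing at the level $S$ is $\sqrt{2\pi C}\,\e^{-S}$. We then locate, to exponential order, the two resolutions at which the two-level statistics stop being Poisson. For equal weights, where the mean spacing is $2^{-m}$ up to polynomial factors, they are $(2/\e)^{m}$ for the time-averaged form factor and $2^{-3m/2}$ for the number of close pairs. The smallest gap of the spectrum has an exponential limit law on the scale $3^{-m}$, again up to a polynomial factor, whereas independent levels would give $4^{-m}$.
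\end{abstract}

\section{Introduction}\label{sec:intr}
The entanglement of a bipartite pure state is encoded in the spectrum of its reduced density matrix $\rho$. For a many-body system this spectrum has exponentially many levels, and it is usually summarized by a few numbers. The spacings between the levels are also used as a diagnostic of how complex the state is~\cite{CHM14}.

For random fermionic Gaussian states, two such numbers are well understood. The average von Neumann entropy was found in~\cite{BHK21}, and a series for the average entanglement capacity in~\cite{BNP21}. Huang and Wei~\cite{HW22} obtained closed forms for the entropy variance and the average capacity at small differences of the subsystem dimensions, and later for all dimensions~\cite{HW23a,HW23b}. Since entropy and capacity are the first two cumulants of the entanglement levels, they suggest a simple model of the spectrum: uncorrelated levels, whose density is fixed by these two numbers. In this work we ask at which resolutions this model describes an individual state.

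We first recall the ensemble. A pure Gaussian state of $N=m+n$ fermionic modes is drawn from the invariant measure, and the modes are split into subsystems of sizes $m\le n$. Up to a unitary transformation, the state of the smaller subsystem is
\begin{equation}
\rho=\bigotimes_{i=1}^{m}\mathrm{diag}\left(\frac{1+x_i}{2},\frac{1-x_i}{2}\right),
\end{equation}
where the density of $(x_1,\dots,x_m)\in[0,1]^m$ is proportional to~\cite{BHK21}
\begin{equation}\label{eq:ens}
\prod_{1\le i<j\le m}\left(x_i^2-x_j^2\right)^2\prod_{i=1}^{m}\left(1-x_i^2\right)^{n-m}.
\end{equation}
All limits below are taken in the regime
\begin{equation}\label{eq:reg}
m\to\infty,\qquad m\le n\le\kappa m,
\end{equation}
with $\kappa\ge1$ fixed. The entanglement levels $E_1<\dots<E_{2^m}$ are the eigenvalues of $-\ln\rho$, which are almost surely distinct. They are the numbers
\begin{equation}\label{eq:levels}
E_1+\sigma\cdot\eps,\qquad \sigma\in\{0,1\}^m,\qquad \eps_i=\ln\frac{1+x_i}{1-x_i}.
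\end{equation}

To select a part of the spectrum, we fix $q\ge0$ and put
\begin{equation}\label{eq:w}
w_j=\frac{\e^{-qE_j}}{\tr\rho^q},\qquad U_q=\sum_j w_jE_j,\qquad C_q=\sum_j w_j(E_j-U_q)^2 .
\end{equation}
Under these weights the $\sigma_i$ are independent, and $\sigma_i=1$ with probability
\begin{equation}
p_i=\frac{1}{1+\e^{q\eps_i}}.
\end{equation}
For $q=0$ all levels count equally. For $q=1$ the $w_j$ are the Schmidt coefficients, $U_1=S$ is the von Neumann entropy, and
\begin{equation}
C_1=C=\sum_{i=1}^{m}\frac{1-x_i^2}{4}\ln^2\frac{1+x_i}{1-x_i}
\end{equation}
is the capacity. Negative $q$ gives nothing new, since the spectrum is symmetric about its centre. Let $\varphi_q$ be the Gaussian density with mean $U_q$ and variance $C_q$. The unfolded spacings are
\begin{equation}\label{eq:s}
s_j=(E_{j+1}-E_j)\,\frac{\varphi_q(E_j)}{w_j}.
\end{equation}
Our first result is that they obey the Poisson law.

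\begin{proposition}\label{prop1}
Fix $q\ge0$, $r\ge1$ and a bounded continuous function $\Phi$ on $[0,\infty)^r$. For the ensemble~\eqref{eq:ens} in the regime~\eqref{eq:reg},
\begin{equation}\label{eq:prop1}
\sum_{j=1}^{2^m-r}w_j\,\Phi(s_j,\dots,s_{j+r-1})\longrightarrow\int_{[0,\infty)^r}\Phi(s)\,\e^{-s_1-\dots-s_r}\dd s
\end{equation}
in probability.
\end{proposition}

The proof is given in section~\ref{sec:2.3}. The left-hand side contains no ensemble average, so the statement concerns the spacing histogram of one state. For $q=1$ it says that the mean spacing near a level $E=S+O(\sqrt{C})$ is
\begin{equation}\label{eq:mean}
\sqrt{2\pi C}\,\exp\left(-E+\frac{(E-S)^2}{2C}\right).
\end{equation}
Here $S$ and $C$ may be replaced by their averages. Indeed, $\V[S]$ is bounded~\cite{HW22,HW23a}, while $C$ is of order $m$ and has variance $O(m)$, see~\eqref{eq:v} and (B1) below. The known formulas for $\E[S]$ and $\E[C]$ therefore determine the exponentially small spacings, including the prefactor.

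We next ask how far the Poisson law extends on either side of the mean spacing. Coarser resolutions are probed by the time-averaged form factor
\begin{equation}\label{eq:F}
F(T)=\frac1T\int_T^{2T}\Big|\sum_j\sqrt{w_j}\,\e^{-\imath tE_j}\Big|^2\dd t .
\end{equation}
Let $\chi$ be the function whose Fourier transform is the indicator of $1\le|t|\le2$. By Plancherel's theorem, $F(T)=\pi T\int\big(\sum_j\sqrt{w_j}\,\chi(T(E-E_j))\big)^2\dd E$. Thus $F(T)$ is the mean square fluctuation of the level count at resolution $1/T$. The diagonal terms contribute $1$, which is the value for uncorrelated levels. Define
\begin{equation}\label{eq:A}
A_q=\sum_{i=1}^{m}\big(2p_i+\ln(1-p_i)\big).
\end{equation}

\begin{proposition}\label{prop2}
Fix $q\ge0$ and $\gamma>0$, and let $T=T_m\ge m^4$ be deterministic. There is $c>0$ such that the following holds in the regime~\eqref{eq:reg}.
\begin{enumerate}
\item[(i)] If $\ln T\ge\E[A_q]+\gamma m$, then $F(T)\to1$ in probability.
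\item[(ii)] If $\ln T\le\E[A_q]-\gamma m$, then $F(T)\le\e^{-cm}$ with probability tending to one.
\end{enumerate}
\end{proposition}

Finer resolutions are probed by the weighted number of close pairs,
\begin{equation}\label{eq:R}
R(\delta)=\frac{\sqrt{4\pi C_q}}{\delta}\sum_{j,l}w_jw_l\,\mathbf 1\{0<E_j-E_l\le\delta\},
\end{equation}
which is also normalized so that the Poisson value is $1$. With $\pi_i=p_i(1-p_i)$, define
\begin{equation}\label{eq:B}
B_q=-\sum_{i=1}^{m}\big(2\pi_i\ln\pi_i+(1-2\pi_i)\ln(1-2\pi_i)\big).
\end{equation}

\begin{proposition}\label{prop3}
Fix $q\ge0$ and $\gamma>0$, and let $\delta=\delta_m\in(0,1]$ be deterministic. There is $c>0$ such that the following holds in the regime~\eqref{eq:reg}.
\begin{enumerate}
\item[(i)] If $\ln(1/\delta)\le\E[B_q]-\gamma m$, then $R(\delta)\to1$ in probability.
\item[(ii)] If $\ln(1/\delta)\ge\E[B_q]+\gamma m$, then $R(\delta)\le\e^{-cm}$ with probability tending to one.
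\end{enumerate}
\end{proposition}

At a still finer resolution the close pairs disappear altogether.

\begin{proposition}\label{prop4}
Let $\Delta=\min_j(E_{j+1}-E_j)$. In the regime~\eqref{eq:reg}, for every $s>0$,
\begin{equation}\label{eq:prop4}
\PP\left[\Delta>s\,3^{-m}\Big(\frac{4\pi}{3}\sum_{i=1}^m\eps_i^2\Big)^{1/2}\right]\longrightarrow\e^{-s}.
\end{equation}
The number $M$ of indices $j$ that attain the minimum satisfies $m^{-1}\log_2M\to1/3$ in probability.
\end{proposition}

Table~\ref{table1} collects the scales for equal weights. For the Schmidt weights $q=1$ and $m=n$, the $x_i$ follow the arcsine law in the limit~\cite{BHK21}. The quantities $\E[A_1]/m$, $\E[S]/m$ and $\E[B_1]/m$ then tend to approximately $0.143$, $0.386$ and $0.638$.

\begin{table}[htbp]
\centering
\caption{Scales of the entanglement spectrum for $q=0$, to exponential order.}\label{table1}
\begin{tabular}{ll}
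\hline\hline
$(2/\e)^m$ & above this scale (up to $m^{-4}$), the form factor is exponentially small\\
$2^{-m}$ & mean spacing\\
$2^{-3m/2}$ & below this scale, close pairs are exponentially depleted\\
$3^{-m}$ & smallest gap, repeated about $2^{m/3}$ times\\
\hline\hline
\end{tabular}
\end{table}

Poisson spacings are expected for integrable systems by the argument of Berry and Tabor~\cite{BT77}. For quadratic Fermi operators, Cunden, Maltsev and Mezzadri~\cite{CMM17} proved a Gaussian limit for the level density and observed the exponential spacing law numerically. Entanglement spectra of matchgate circuits were studied numerically in~\cite{PHW24}. Ensemble-averaged form factors of free fermions with random-matrix single-particle levels were computed in~\cite{LVG20,WJS20,IVF24}, and the distribution of the form factor of one sample is studied in~\cite{MMF26}. The averaged form factors of those models reach their plateau at polynomial times. Proposition~\ref{prop2} shows that here the time average for one state needs an exponentially long time.

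The closest rigorous results are the proofs of the local random energy model conjecture by Borgs, Chayes, Mertens and Nair~\cite{BCMN09} and by Bovier and Kurkova~\cite{BK06}. They give Poisson limits in distribution near a prescribed energy for models with independent disorder, including signed sums of independent numbers. In our problem the summands form a rigid random-matrix spectrum, and the statements hold for a single sample and at every fixed $q$. We are not aware of an earlier proof of the Poisson law in this setting, or of earlier statements of propositions~\ref{prop2}--\ref{prop4}.

Three ideas are borrowed. Sorting factorial moments by rank is taken from~\cite{BCMN09,BK06}. Perturbations that are invisible in total variation were used by Chatterjee~\cite{C19} to bound fluctuations from below, and we use one to recover independence. The mechanism behind the two thresholds is that of Derrida's random energy model~\cite{D81}, in the form familiar from importance sampling~\cite{CD18}.

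Section~\ref{sec:2} contains the proofs. The random matrix estimates are in section~\ref{sec:2.1}, and a Poisson limit for linear forms is in section~\ref{sec:2.2}. The four propositions are derived in sections~\ref{sec:2.3}--\ref{sec:2.5}. Appendix~\ref{appA} proves a local limit theorem, and appendix~\ref{appB} lists the standard inequalities (B1)--(B4) that we quote.

\section{Derivation of level statistics}\label{sec:2}
Throughout, $m$ is large, and $c$ denotes a positive constant that may change from line to line. Constants depend on the fixed parameters, but not on $m$, $n$ or $\eps$. We write $\poly$ for a quantity bounded by a fixed power of $m$.

\subsection{Estimates for the Jacobi ensemble}\label{sec:2.1}
The ensemble~\eqref{eq:ens} is determinantal~\cite{BHK21,HW22}. Its kernel $K$ is that of the orthogonal projection in $L^2[0,1]$ onto the functions $P(x)(1-x^2)^{(n-m)/2}$, where $P$ is an even polynomial of degree at most $2m-2$.

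\begin{lemma}\label{lem1}
Let $\varrho$ be the one-point intensity of $\eps_1,\dots,\eps_m$. Let $\mathcal P$ be their joint density, extended by zero to $\mathbb R^m$. Then
\begin{equation}\label{eq:lem1}
\varrho(y)\le3N\e^{-y/2}\quad(y>0),\qquad \|\mathcal P(\cdot+h)-\mathcal P\|_{L^1}\le2N\|h\|_1\quad(h\in\mathbb R^m).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be an even polynomial of degree at most $2N-4$ that is nonnegative on $[-1,1]$ and has $\int_0^1Q=1$. Put $x=\cos\theta=\tanh(y/2)$, so that $\mathrm dx/\mathrm dy=(1-x^2)/2$.

The trigonometric polynomial $Q(\cos\theta)\sin\theta$ has at most $4N$ Fourier coefficients, each of modulus at most $2/\pi$. Hence $Q(x)\sqrt{1-x^2}\le3N$. Now $K(x,x)$ is the maximum of $P(x)^2(1-x^2)^{n-m}$ over normalized $P$, and each such function is a polynomial $Q$ as above. This gives $\varrho(y)\le\frac32N\sech(y/2)\le3N\e^{-y/2}$.

Given the other coordinates, the density of $x_i$ is also such a $Q$. The conditional density of $\eps_i$ is therefore $W(\theta)=\frac12Q(\cos\theta)\sin^2\theta$, with $0<\theta<\pi/2$. This is an even $\pi$-periodic trigonometric polynomial of degree at most $2N$, so (B2) gives
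\[
\int_0^{\pi/2}|W'|\dd\theta\le2N\int_0^{\pi/2}W\dd\theta\le N .
\]
Since $W(0)=0$, the jump of the density at $\eps_i=0$ is also at most $N$. Its total variation on $\mathbb R$ is thus at most $2N$. Shifting one coordinate at a time proves the second bound.
\end{proof}

\begin{lemma}\label{lem2}
There are $b\ge1$ and $c_1>0$, depending only on $\kappa$, such that with probability tending to one
\begin{align}
\max_i\eps_i&\le4\ln m,\label{eq:R1}\\
\sum_{i:\,\eps_i\le b}\sin^2(t\eps_i/2)&\ge c_1m\min(t^2,1)\qquad\text{for all }|t|\le m^4.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
By lemma~\ref{lem1}, the bound~\eqref{eq:R1} fails with probability at most $6N/m^2$. Choose $b$ so that $6N\e^{-b/2}\le m/4$, and then $\theta\in(0,1)$ so that $42Nb\theta\le m/4$. For $t\ge1/b$, the set of $y\in[0,b]$ with $|\sin(ty/2)|\le\theta$ has length at most $\theta(b+4\pi/t)\le14b\theta$. Therefore the number of $i$ with $\eps_i\le b$ and $|\sin(t\eps_i/2)|>\theta$ has mean at least $m/2$. By (B1), it is at least $m/4$ except with probability $\e^{-m/16}$.

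Take a union bound over a grid of mesh $\theta/b$ in $[1/b,m^4]$. Between grid points each sine with $\eps_i\le b$ changes by at most $\theta/2$. So the sum in~\eqref{eq:R2} is at least $m\theta^2/16$ on the whole interval. For $0\le t\le1/b$ and $y\le b$, concavity gives $\sin(ty/2)\ge tb\sin(y/(2b))$. This proves~\eqref{eq:R2} with $c_1=\theta^2/16$.
\end{proof}

We call $\eps\in(0,\infty)^m$ \emph{regular} if it satisfies~\eqref{eq:R1} and~\eqref{eq:R2}. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, independent of $\eps$, and put
\begin{equation}\label{eq:noise}
\teps=\eps+\eta g,\qquad \eta=m^{-3}.
\end{equation}
By lemma~\ref{lem1}, the laws of $\eps$ and $\teps$ are at total variation distance at most $N\eta m\to0$. The noise is nevertheless much larger than the level spacing.

The statistics in the four propositions do not change when all levels are shifted. They are therefore functions of the subset sums $\sigma\cdot\eps$, and it suffices to prove the propositions for the subset sums $\sigma\cdot\teps$. By lemma~\ref{lem2}, we may do so conditionally on $\eps$, along an arbitrary sequence of regular vectors. \emph{From now on $\eps$ is fixed and regular.} The summands of $A_q$ and $B_q$ are bounded, so by (B1) we may also assume that $A_q$ and $B_q$, evaluated at $\eps$, are within $\gamma m/2$ of their ensemble averages.

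The event $\mathcal G=\{\|g\|_1\le m\}$ has probability tending to one, and on it $\|\teps-\eps\|_1\le m^{-2}$. On $\mathcal G$, replacing $\eps$ by $\teps$ multiplies the partition function $\sum_\sigma\e^{-q\sigma\cdot\eps}$ and the weight of each $\sigma$ by $1+O(m^{-2})$. It changes the weighted mean and variance of the subset sums by $o(1)$. We use these facts without further comment.

\subsection{Linear forms in the perturbed energies}\label{sec:2.2}
Let $\mathcal L=\{0,1\}$ or $\mathcal L=\{-1,0,1\}$. A product probability measure $\nu$ on $\mathcal L^m$ is called \emph{admissible} if every letter of $\mathcal L$ has probability at least a fixed $c_0>0$ at every index with $\eps_i\le b$. We need three examples:
\begin{itemize}
\item the law $\mu(\sigma)\propto\e^{-q\sigma\cdot\eps}$ on $\{0,1\}^m$;
\item the law of $\sigma-\sigma'$, where $\sigma$ and $\sigma'$ are independent with law $\mu$;
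\item the uniform law on $\{-1,0,1\}^m$.
\end{itemize}
For $\omega$ with law $\nu$, let $u$ and $v$ be the mean and variance of $\omega\cdot\eps$, and let $\varphi$ be the Gaussian density with these parameters. By~\eqref{eq:R2} at $t=1$, at least $c_1m$ indices have $\eps_i\le b$, and their squares sum to at least $4c_1m$. Together with~\eqref{eq:R1}, this gives
\begin{equation}\label{eq:v}
cm\le v\le16m\ln^2m .
\end{equation}

For linearly independent $\omega^1,\dots,\omega^k\in\mathcal L^m$, let $f_{\boldsymbol\omega}$ be the density of $(\omega^j\cdot\teps)_{j\le k}$. It is Gaussian with mean $(\omega^j\cdot\eps)_{j\le k}$ and covariance $\eta^2G$, where $G_{jl}=\omega^j\cdot\omega^l$. As $\det G$ is a positive integer,
\begin{equation}\label{eq:fb}
f_{\boldsymbol\omega}\le\eta^{-k}.
\end{equation}
For linearly dependent tuples we set $f_{\boldsymbol\omega}=0$.

\begin{lemma}\label{lem3}
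Fix $k$, and let $\omega^1,\dots,\omega^k$ be independent samples from an admissible law $\nu$. Then, uniformly in $y\in\mathbb R^k$,
\begin{equation}\label{eq:lem3}
\E_\nu\big[f_{\boldsymbol\omega}(y)\big]=\prod_{j=1}^k\varphi(y_j)+o(v^{-k/2}).
\end{equation}
\end{lemma}

\begin{proof}
The mean of $G$ is $\bar G=\alpha I+\beta\mathbf 1\mathbf 1^{\mathrm T}$, where $\alpha=\sum_i\V_\nu[\omega_i]\in[cm,m]$ and $\beta=\sum_i(\E_\nu\omega_i)^2\in[0,m]$. By Hoeffding's inequality, all entries of $G-\bar G$ are at most $m^{2/3}$ in modulus, except with probability $2k^2\exp(-m^{1/3}/2)$. Outside this exceptional event,
\[
(1-\xi)\bar G\preceq G\preceq(1+\xi)\bar G,\qquad \xi=O(m^{-1/3}).
\]
Let $f^\pm_{\boldsymbol\omega}$ be the Gaussian densities with mean $(\omega^j\cdot\eps)_j$ and covariance $(1\pm\xi)\eta^2\bar G$. It follows that
\[
\Big(\frac{1-\xi}{1+\xi}\Big)^{k/2}f^-_{\boldsymbol\omega}\le f_{\boldsymbol\omega}\le\Big(\frac{1+\xi}{1-\xi}\Big)^{k/2}f^+_{\boldsymbol\omega}.
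\]
All three functions are bounded by $\eta^{-k}$, so the exceptional event contributes $o(v^{-k/2})$ to each of their averages.

The function $\E_\nu f^\pm_{\boldsymbol\omega}$ is the density of $(\omega^j\cdot\eps+\zeta z_j+\zeta'z_0)_{j\le k}$. Here $z_0,\dots,z_k$ are independent standard Gaussians, $\eta\le\zeta\le1$ and $0\le\zeta'\le1$. Given $z_0$, the coordinates are independent. By the local limit theorem~\eqref{eq:llt}, their joint density is $\prod_j\varphi(y_j-\zeta'z_0)+o(v^{-k/2})$, uniformly in $y$ and $z_0$. Since $|\varphi'|\le1/v$, averaging over $z_0$ gives~\eqref{eq:lem3}.
\end{proof}

\begin{lemma}\label{lem4}
Let $\nu(\omega)=\e^{-q\omega\cdot\eps}/Z$ on $\mathcal L^m$, and put $d(y)=Z\e^{qy}\varphi(y)$. Fix $D>0$ and $r\ge1$. Let $I_1,\dots,I_r$ be disjoint intervals, not depending on $g$, such that
\[
I_a\subset(0,\infty)\cap[u-D\sqrt v,\,u+D\sqrt v],\qquad \int_{I_a}d(y)\dd y\to\lambda_a<\infty .
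\]
Then the counts $\#\{\omega\in\mathcal L^m:\omega\cdot\teps\in I_a\}$ converge jointly in distribution to independent Poisson variables with means $\lambda_a$.
\end{lemma}

\begin{proof}
The law $\nu$ is admissible, so its Shannon entropy $\ln Z+qu$ is at least $cm$. By~\eqref{eq:v}, $d\ge\e^{cm}$ on the stated range, and the intervals are exponentially short. As $\varphi\ge c/\sqrt v$ on that range,
\begin{equation}\label{eq:len}
Z\e^{qy}|I_a|=O(\sqrt v),\qquad y\in I_a .
\end{equation}
In the count for $I_a$, keep only those $\omega$ for which $\omega\cdot\eps$ is within $1/m$ of $I_a$. This changes nothing on $\mathcal G$. A mixed factorial moment of the truncated counts has the form
\begin{equation}\label{eq:fm}
\sum_{\omega^1,\dots,\omega^k}\PP\big[\omega^j\cdot\teps\in J_j\text{ for all }j\big].
\end{equation}
Here $J_j=I_{a_j}$ is a list of the intervals with repetitions, and the sum runs over distinct vectors that obey the truncation. It suffices to show that~\eqref{eq:fm} tends to $\prod_j\lambda_{a_j}$. Choose $y_j\in J_j$. By the truncation,
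\begin{equation}\label{eq:tilt}
1=(1+o(1))\,Z\e^{qy_j}\nu(\omega^j)
\end{equation}
uniformly over the terms.

\emph{Linearly independent tuples.} If $\omega^j$ violates the truncation, then $f_{\boldsymbol\omega}\le\eta^{-k}\exp(-m^3/(2k))$ on $J_1\times\dots\times J_k$, because $\|G\|\le km$. Hence, by~\eqref{eq:len} and~\eqref{eq:tilt}, the independent tuples contribute
\[
(1+o(1))\prod_jZ\e^{qy_j}\int_{J_1\times\dots\times J_k}\E_\nu\big[f_{\boldsymbol\omega}(y)\big]\dd y+o(1).
\]
By lemma~\ref{lem3} and~\eqref{eq:len}, this tends to $\prod_j\lambda_{a_j}$.

\emph{Linearly dependent tuples.} The intervals lie in $(0,\infty)$, so tuples containing the zero vector or two opposite vectors contribute nothing. In any other dependent tuple, choose a basis of the span among its members. After relabelling it is $\omega^1,\dots,\omega^l$, with $1\le l<k$. Then $\omega^k=\sum_{j\le l}t_j\omega^j$ differs from $0$ and from every $\pm\omega^j$, $j\le l$.

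We claim that some element of $\mathcal L^l$ is missing from the columns $(\omega^1_i,\dots,\omega^l_i)$, $i\le m$. Suppose not. The unit columns show that $t=(t_1,\dots,t_l)\in\mathcal L^l$. The column $t$ then shows that $\sum_jt_j^2\le1$. So $\omega^k$ is $0$ or some $\pm\omega^j$, a contradiction.

Under $\nu^{\otimes l}$, some element is missing with probability at most $3^l(1-c_0^l)^{c_1m}$. A vector in an $l$-dimensional subspace is determined by $l$ suitable coordinates, so each basis has at most $3^{lk}$ completions to a tuple. We keep only the $l$ constraints on the basis, and apply~\eqref{eq:fb}, \eqref{eq:len} and~\eqref{eq:tilt} to them. The dependent tuples then contribute at most $\poly\,\e^{-cm}$.
\end{proof}

\subsection{Derivation of the spacing distribution}\label{sec:2.3}
We prove proposition~\ref{prop1}. The weights have total mass at most one and the limit is a probability measure, so we may assume that $\Phi$ has compact support. Denote the right-hand side of~\eqref{eq:prop1} by $\bar\Phi$.

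Take $\nu=\mu$, and let $H_1<H_2<\dots$ be the values of $\sigma\cdot\teps$, with weights $w_j$ and unfolded spacings $s_j$ computed from $\teps$. Fix $D,h>0$ and put $\mathcal Y=[u-D\sqrt v,u+D\sqrt v]$. Since $u\ge cm$, this interval lies far to the right of zero. The derivative of $\ln d$ is bounded within distance one of $\mathcal Y$. For $y\in\mathcal Y$, consider the point process
\[
\Pi_y=\{d(y)(H_j-y):1\le j\le 2^m\}.
\]
Let $y,y'\in\mathcal Y$ be any sequences with $|y-y'|\ge1$. Lemma~\ref{lem4}, applied with $D+1$, shows that $(\Pi_y,\Pi_{y'})$ converges to a pair of independent Poisson processes of unit intensity.

For a configuration $\Pi$ with positive points $t_0<t_1<\dots$, define
\[
\Psi_0(\Pi)=h^{-1}\mathbf 1\{t_0\le h\},\qquad \Psi(\Pi)=\Psi_0(\Pi)\,\Phi(t_1-t_0,\dots,t_r-t_{r-1}),
\]
with value zero if the required points do not exist. Both functionals are bounded, and continuous at almost every Poisson configuration. The pairs with $|y-y'|<1$ have vanishing mass under $\varphi\otimes\varphi$. Computing first and second moments therefore gives
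\begin{equation}\label{eq:avg}
\int_{\mathcal Y}\varphi(y)\Psi_0(\Pi_y)\dd y\to\vartheta,\qquad \int_{\mathcal Y}\varphi(y)\Psi(\Pi_y)\dd y\to\vartheta\bar\Phi
\end{equation}
in probability, where
\[
\vartheta=\frac{1-\e^{-h}}{h}\int_{-D}^{D}\frac{\e^{-z^2/2}}{\sqrt{2\pi}}\dd z .
\]

We now work on $\mathcal G$. Let $\mathcal Y_j$ be the set of $y\in\mathcal Y$ such that $H_j$ is the first level above $y$ and $d(y)(H_j-y)\le h$. Put $\hat w_j=h^{-1}\int_{\mathcal Y_j}\varphi$. The set $\mathcal Y_j$ lies in an interval of length $(1+o(1))h/d(H_j)$ ending at $H_j$. Hence, uniformly in $j$,
\[
\hat w_j\le(1+o(1))\frac{\varphi(H_j)}{d(H_j)}=(1+o(1))\,w_j .
\]
The first integral in~\eqref{eq:avg} equals $\sum_j\hat w_j$. It follows that $\sum_j|w_j-\hat w_j|\to1-\vartheta$ in probability.

For $y\in\mathcal Y_j$, compare the argument of $\Phi$ in $\Psi(\Pi_y)$ with $(s_j,\dots,s_{j+r-1})$. If either vector lies in the support of $\Phi$, then $H_j,\dots,H_{j+r}$ are exponentially close to $y$, and the entries of the two vectors agree up to factors $1+o(1)$. By uniform continuity, the second integral in~\eqref{eq:avg} equals $\sum_j\hat w_j\Phi(s_j,\dots,s_{j+r-1})+o(1)$. So the left-hand side of~\eqref{eq:prop1} differs from $\bar\Phi$ by at most $2(1-\vartheta)\|\Phi\|_\infty$, plus a term that tends to zero in probability. Letting $h\to0$ and $D\to\infty$ proves proposition~\ref{prop1}.

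\subsection{Derivation of the form factor threshold}\label{sec:2.4}
We prove proposition~\ref{prop2}. For the energies $\teps$, the integrand of~\eqref{eq:F} factorizes as
\begin{equation}\label{eq:Y}
\prod_{i=1}^m\big(1+\tilde r_i\cos(t\teps_i)\big),\qquad \tilde r_i=\sech(q\teps_i/2).
\end{equation}
Put $r_i=\sech(q\eps_i/2)=2\sqrt{p_i(1-p_i)}$. On $\mathcal G$ we have $|\tilde r_i-r_i|\le qm^{-2}$. Write $1+r_i\cos\phi=(1-p_i)|1+a_i\e^{\imath\phi}|^2$, where $a_i=\sqrt{p_i/(1-p_i)}\le1$. The Fourier series of the logarithm then gives
\begin{equation}\label{eq:KL}
\int_0^{2\pi}(1+r_i\cos\phi)\ln(1+r_i\cos\phi)\frac{\dd\phi}{2\pi}=\ln(1-p_i)+r_ia_i=\ln(1-p_i)+2p_i .
\end{equation}
Thus $A_q$ is the relative entropy of the density $\prod_i(1+r_i\cos\phi_i)$ with respect to uniform phases.

\emph{Discretization.} Divide $[T,2T]$ into $L=\lceil Tm^3\rceil$ equal cells with left endpoints $t_1,\dots,t_L$. Divide the circle into $m^2$ equal arcs, and let $\Theta$ be the set of their centres. Let $\phi^l\in\Theta^m$ list the centres of the arcs that contain $t_l\teps_1,\dots,t_l\teps_m$ modulo $2\pi$. Define
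\[
Y^\pm(\phi)=\prod_{i=1}^m\Big(1+r_i\cos\phi_i\pm\frac{q+5}{m^2}\Big)_+,\qquad F^\pm=\frac1L\sum_{l=1}^LY^\pm(\phi^l).
\]
On $\mathcal G$, each phase moves by at most $m^{-2}$ within a cell, by~\eqref{eq:R1}. Hence $F^-\le F(T)\le F^+$ on $\mathcal G$. The uniform averages of $Y^\pm$ over $\Theta^m$ are $1+O(1/m)$.

\emph{Equidistribution.} Call $(l,l')$ resonant if $|kt_l+k't_{l'}|<m^4$ for some integers $(k,k')\ne(0,0)$ with $|k|,|k'|\le m^7$. Since $T\ge m^4$, this requires $k'\ne0$. Each $l$ is therefore resonant with at most $\poly$ indices $l'$.

For a non-resonant pair, the $(k,k')$ Fourier coefficient of the law of $(t_l\teps_i,t_{l'}\teps_i)$ has modulus
\[
\exp\big(-\eta^2(kt_l+k't_{l'})^2/2\big)\le\e^{-m^2/2}
\]
for all $(k,k')$ in the above range. By (B3), each pair of arcs has probability $m^{-4}+O(m^{-7})$. The coordinates are independent. So $(\phi^l,\phi^{l'})$ takes \emph{every} value in $\Theta^m\times\Theta^m$ with $1+O(m^{-2})$ times the uniform probability. The same argument in one dimension applies to each $\phi^l$ alone. In particular $\E[F^\pm]\to1$, and $F^+-F^-\to0$ in probability.

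\emph{Typical phases.} Let $\mathbb Q$ be the probability measure on $\Theta^m$ proportional to $Y^+$. Under $\mathbb Q$ the factors of $Y^+$ are independent. Each is at most $3$, and its reciprocal has mean at most $1$. By uniform continuity of $y\ln y$, the mean of its logarithm is~\eqref{eq:KL} up to an error $o(1)$ that is uniform in $i$. Hence (B4) shows that
\[
\mathcal T=\{\phi\in\Theta^m:|\ln Y^+(\phi)-A_q|\le\gamma m/4\}
\]
has $\mathbb Q(\mathcal T^{\mathrm c})\le\e^{-cm}$. Write $F^+=F_1+F_2$, where $F_1$ collects the terms with $\phi^l\in\mathcal T$. Then $\E[F_2]\le\e^{-cm}$ and $\E[F_1]\to1$.

In case (i) we have $L\ge\e^{A_q+\gamma m/2}$. Separating the resonant pairs gives
\[
\E[F_1^2]\le1+o(1)+\poly\,L^{-1}\e^{A_q+\gamma m/4}=1+o(1).
\]
So $F_1\to1$ in probability, and the same follows for $F^+$ and $F(T)$.

In case (ii) we have $L\le2m^3\e^{A_q-\gamma m/2}$. The uniform measure of $\mathcal T$ is at most $2\e^{-A_q+\gamma m/4}$. By a union bound, $F_1=0$ with probability tending to one. Markov's inequality for $F_2$ finishes the proof of proposition~\ref{prop2}.

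\subsection{Derivation of the small gap statistics}\label{sec:2.5}
The difference of two levels depends only on $\tau=\sigma-\sigma'\in\{-1,0,1\}^m$. The $4^m$ pairs of levels therefore produce only $3^m$ differences, which is the origin of the last two propositions.

For proposition~\ref{prop3}, let $\nu$ be the law of $\sigma-\sigma'$. It has $u=0$, $v=2C_q$ and Shannon entropy $B_q$. On $\mathcal G$,
\[
R(\delta)=(1+o(1))\frac{X}{\delta\varphi(0)},\qquad X=\sum_\tau\nu(\tau)\,\mathbf 1\{0<\tau\cdot\teps\le\delta\}.
\]
Lemma~\ref{lem3} with $k=1$ gives $\E[X]=(1+o(1))\delta\varphi(0)$. Each marginal $\nu_i$ satisfies $\E_\nu[\nu_i(\tau_i)^{-1/2}]\le\sqrt3$. By (B4), the set
\[
\mathcal T'=\{\tau:|\ln\nu(\tau)+B_q|\le\gamma m/4\}
\]
has $\nu$-probability at least $1-\e^{-cm}$. Write $X=X_1+X_2$, where $X_1$ is the sum over $\mathcal T'$. By~\eqref{eq:fb}, $\E[X_2]\le\delta\eta^{-1}\e^{-cm}$.

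In case (i) we have $\delta\ge\e^{-B_q+\gamma m/2}$. By lemma~\ref{lem3} with $k=2$, the linearly independent pairs contribute at most $(1+o(1))\delta^2\varphi(0)^2$ to $\E[X_1^2]$. The only dependent pairs that contribute have $\tau=\tau'$, and they give at most
\[
\e^{-B_q+\gamma m/4}\,\E[X]\le\e^{-\gamma m/4}\delta\,\E[X]=o\big(\delta^2\varphi(0)^2\big).
\]
Chebyshev's inequality now shows that $R(\delta)\to1$ in probability.

In case (ii) we have $\delta\le\e^{-B_q-\gamma m/2}$. Since $|\mathcal T'|\le\e^{B_q+\gamma m/4}$, the bound~\eqref{eq:fb} gives $\PP[X_1\ne0]\le|\mathcal T'|\delta/\eta\to0$. Markov's inequality for $X_2$ finishes the proof of proposition~\ref{prop3}.

For proposition~\ref{prop4}, note that $\Delta$ is the smallest positive value of $\tau\cdot\teps$. Apply lemma~\ref{lem4} with $\mathcal L=\{-1,0,1\}$ and $q=0$. Then $Z=3^m$, $u=0$ and $v=\frac23\sum_i\eps_i^2$. The interval $I=(0,s3^{-m}\sqrt{2\pi v}\,]$ satisfies $\int_Id\to s$, so it contains no value of $\tau\cdot\teps$ with probability tending to $\e^{-s}$. As $\sum_i\teps_i^2/\sum_i\eps_i^2\to1$ on $\mathcal G$, this proves~\eqref{eq:prop4}.

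The minimizing $\tau$ is almost surely unique. If it has $z$ zero entries, then $M=2^z$. For any $\gamma>0$, at most $3^m\e^{-cm}$ vectors have $|z-m/3|>\gamma m$. By~\eqref{eq:fb}, the probability that one of them has $\tau\cdot\teps\in I$ is at most $\poly\,\e^{-cm}$. Since $s$ is arbitrary, $z/m\to1/3$ in probability. This proves proposition~\ref{prop4}.

\section{Conclusion}
For subsystems of comparable size, the entropy and the capacity of a random fermionic Gaussian state fix the spacing of the levels that carry its Schmidt weight, and these levels are locally Poisson. To exponential order, the two-level statistics considered here take their Poisson values between the resolutions $\e^{-B_q}$ and $\e^{-A_q}$. Like the entropy, both exponents are linear statistics of the ensemble. The proofs use the ensemble only through lemma~\ref{lem1} and its determinantal structure. We have not treated the spectral edges, where $q$ grows with $m$, nor unbounded ratios $n/m$, nor the behaviour at the two thresholds themselves.

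\appendix
\section{A local limit theorem}\label{appA}
Let $\eps$ be regular, let $\omega$ have an admissible law $\nu$, and let $z$ be an independent standard Gaussian. We show that the density $f_\zeta$ of $\omega\cdot\eps+\zeta z$ satisfies
\begin{equation}\label{eq:llt}
\sup_{\eta\le\zeta\le1}\ \sup_{y\in\mathbb R}|f_\zeta(y)-\varphi(y)|=o(v^{-1/2}).
\end{equation}
Let $\psi$ be the characteristic function of $\omega\cdot\eps-u$. By Fourier inversion, it suffices to prove that
\begin{equation}\label{eq:four}
\sqrt v\int_{\mathbb R}\Big|\psi(t)\e^{-\zeta^2t^2/2}-\e^{-vt^2/2}\Big|\dd t\to0
\end{equation}
uniformly in $\zeta$. With $\omega'$ an independent copy of $\omega$, we have
\[
|\psi(t)|^2=\prod_{i=1}^m\E_\nu\cos\big(t\eps_i(\omega_i-\omega_i')\big).
\]
Put $t_*=1/(4\ln m)$.

For $|t|\le t_*$, the arguments of the cosines lie in $[-2,2]$, where $\cos y\le1-y^2/4$. Hence $|\psi(t)|\le\e^{-vt^2/4}$. Moreover $\max_i\eps_i/\sqrt v\to0$, so Lindeberg's theorem gives $\psi(t/\sqrt v)\to\e^{-t^2/2}$. This part of~\eqref{eq:four} tends to zero by dominated convergence.

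For $t_*\le|t|\le m^4$, each factor with $\eps_i\le b$ is at most $1-4c_0^2\sin^2(t\eps_i/2)$. By~\eqref{eq:R2}, $|\psi(t)|\le\exp(-cm/\ln^2m)$. For $|t|\ge m^4$, the integral of $\e^{-\zeta^2t^2/2}$ is at most $\poly\,\e^{-m^2/2}$. Finally, the contribution of $\e^{-vt^2/2}$ from $|t|\ge t_*$ vanishes by~\eqref{eq:v}. This proves~\eqref{eq:four}.

\section{List of quoted inequalities}\label{appB}
\begin{enumerate}
\item[(B1)] For a determinantal process whose kernel is an orthogonal projection of finite rank, the number $X$ of points in a Borel set is distributed as a sum of independent Bernoulli variables~\cite{HKPV06}. In particular, $\PP[X\le\E X/2]\le\e^{-\E X/8}$. For a bounded real function $h$, the two-point formula gives $\V[\sum_ih(x_i)]\le\E\sum_ih(x_i)^2$.
\item[(B2)] Bernstein's inequality in $L^1$~\cite[chapter X]{Z02}: a trigonometric polynomial $W$ of degree at most $k$ satisfies $\int_0^{2\pi}|W'|\le k\int_0^{2\pi}|W|$.
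\item[(B3)] The Erd\H{o}s--Tur\'an--Koksma inequality~\cite{DT97}: let $\lambda$ be a probability measure on the torus of dimension one or two, and let $H\ge1$ be an integer. The $\lambda$-measure of any product of arcs differs from its normalized Lebesgue measure by $O\big(H^{-1}+\sum_{0<\|k\|_\infty\le H}|\hat\lambda(k)|\big)$, with an absolute constant. This form follows from the one for finite point sets by sampling from $\lambda$.
\item[(B4)] Chernoff's bound: let $X_1,\dots,X_m$ be independent with $\E\,\e^{|X_i|/2}\le a$. For each $\gamma>0$ there is $c=c(a,\gamma)>0$ such that $\PP\big[|\sum_i(X_i-\E X_i)|>\gamma m\big]\le2\e^{-cm}$.
\end{enumerate}

\end{document}
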